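# STAR-RIS Integrated NOMA and Over-the-Air Federated Learning with Independent Gaussian Updates: Error Floor and Approximate Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper bounds what arbitrary block codes can achieve on the uplink of Ni *et al.*, where non-orthogonal multiple access (NOMA) users and $K$ over-the-air federated learning (AirFL) users share a channel through a simultaneously transmitting and reflecting reconfigurable intelligent surface (STAR-RIS). We assume one receive antenna, no feedback, and independent Gaussian updates. Without NOMA traffic, the aggregation error decays as $1/K^2$. We prove that, with one channel dimension per model coordinate and fixed received powers, any fixed positive NOMA rate limits this decay to $1/K$. The dependence of this floor on the powers is tight up to a polylogarithmic factor. We then bound the capacity region uniformly in $K$, for at least one channel dimension per coordinate. Suppose that the AirFL users have a common signal-to-noise ratio (SNR) $a$ and that every NOMA user is at least as strong. Then the successive receiver of Ni *et al.* is within $O(\log\log(3+a))$ nats of capacity at every distortion it supports. For any fixed powers, time division becomes exactly optimal as the normalized distortion vanishes, given enough AirFL users. The proofs rest on a variant of Stam's inequality in which all summands reuse the same Gaussian noise.

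**Index Terms**—Non-orthogonal multiple access, over-the-air federated learning, reconfigurable intelligent surface, converse bounds, Fisher information.

## I. Introduction

An edge network may have to carry two kinds of uplink traffic at once. Some users send messages that must be decoded individually. Others send model updates of which only the average is needed. The superposition of radio signals hinders the first task and performs the second [2].

Ni, Liu, Eldar, Yang, and Tian [1] serve both kinds of users on one resource. A STAR-RIS makes each NOMA user's channel stronger than each AirFL user's channel. The base station (BS) then applies successive signal processing (SSP): it decodes the messages while treating the uncoded AirFL signals as noise, cancels them, and estimates the average. The design in [1] is optimized under a quality-of-service (QoS) constraint and a mean squared error (MSE) constraint. The same receiver is still used in recent designs [3].

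Much less is known about the limits of other schemes. For independent Gaussian sources, the available converse is the cut-set argument used by Nazer and Gastpar [2]. It is tight when there are no NOMA users and the source and channel bandwidths are equal. The closest work on mixed traffic is that of Frey, Bjelaković, Gastpar, and Zhu [4], who give non-matching inner and outer bounds for worst-case inputs in $[-1,1]$ under amplitude constraints. Their converse makes the analog inputs fully correlated. That step is unavailable when a code only has to work on average over independent inputs, as in the MSE model of [1].

### A. Motivations and Challenges

We ask how far coding can improve the QoS–MSE tradeoff of [1]. There are two obstacles.

- **The cut-set bound loses its force with many users.** It grants the AirFL users their combined power. At fixed distortion and large $K$, it does not exclude that the NOMA users attain their interference-free capacity.
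- **Interference from many users need not be Gaussian.** The blocklength may be far larger than $K$, and a sum of lattice points is again a lattice point that the BS can decode and remove. Section IV shows that this can give an unbounded gain over SSP.

### B. Contributions and Organization

All results assume one receive antenna, no feedback, and independent Gaussian updates. Let $P$ be the total NOMA SNR, $a$ the SNR of each AirFL user, and $\rho\le1$ the number of model coordinates per channel dimension.

- **Error floor.** For $\rho=1$ and any fixed positive NOMA rate, every code has MSE at least $1/(K(1+P+a))$, up to a factor polylogarithmic in $1+P+a$ (Theorem 1). With bounded channel coefficients and fixed transmit powers, an MSE of order $1/K^2$ therefore needs at least $K^{1/2-o(1)}$ STAR-RIS elements.
- **Approximate capacity for every $K$.** Theorem 2 is an outer bound in which $K$ does not appear. Under the channel order imposed in [1], SSP meets it within $O(\log\log(3+a))$ nats, whereas the cut-set bound leaves a gap of up to $\log(1+K)$. For $\rho=1$ we obtain the sum capacity to the same accuracy under any channel order (Theorem 4).
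- **An exact limit.** For fixed powers, vanishing normalized distortion, and enough AirFL users, the capacity region converges to the time-division region (Theorem 3).

To our knowledge, no earlier converse for independent sources gives a floor or a capacity gap that is uniform in $K$ at arbitrary per-user SNR.

Section II gives the model, Section III the converse results, and Section IV the approximate capacity. Section V concludes. Proofs are in the appendices, and Table I lists the notation. Logarithms are natural.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Real channel dimensions and model coordinates |
| $P_i$, $a$ | Received SNR of NOMA user $i$ and of each AirFL user |
| $P_{\mathcal A}$, $R_{\mathcal A}$ | Sums of SNRs and of rates over a set $\mathcal A$ |
| $G_Q$ | An independent $\mathcal N(0,Q)$ vector |
| $h$, $J$ | Differential entropy and Fisher information matrix |
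| $\preceq$, $\otimes$ | Semidefinite order and Kronecker product |

## II. System Model

### A. Network and Channel Model

The BS serves a set $\mathcal N$ of $N$ NOMA users and $K$ AirFL users through a STAR-RIS with $M$ elements. As in [1], channels are quasi-static and known. We treat a complex symbol as two real dimensions and normalize the noise. One training round is then

$$Y=\sum_{i\in\mathcal N}U_i+X+Z,\qquad X=\sum_{k=1}^K X_k,\qquad Z\sim\mathcal N(0,I_n),\tag{1}$$

where the received signals satisfy

$$\mathbb E\|U_i\|^2\le nP_i,\qquad \mathbb E\|X_k\|^2\le na,\qquad a>0.\tag{2}$$

The surface enters only through these SNRs. If they are evaluated at the largest gains the surface can produce, our converses cover mode switching, energy splitting, and time switching. The configuration may vary within a block, provided it does not depend on the data or the noise. The converses also hold for unequal AirFL SNRs with average $a$.

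### B. Concurrent Uplink Communication

Fix $\rho\in(0,1]$ and let $m=\lfloor\rho n\rfloor$. The setting of [1] is $\rho=1$. AirFL user $k$ holds $S_k\sim\mathcal N(0,I_m/K)$, and each NOMA user holds a uniform message. All of these are independent. Each user applies an arbitrary encoder to its own data, possibly with private randomness. The BS decodes the messages and estimates $S=\sum_kS_k$ subject to

$$\mathbb E\|S-\hat S\|^2\le mD,\qquad 0<D\le1.\tag{3}$$

The unit-variance symbols of [1] are $\sqrt K S_k$, so their average is estimated with $\mathrm{MSE}=D/K$.

Rates are in nats per complex symbol, so user $i$ has $e^{nR_i/2}$ messages. The capacity region $\mathcal C_K(D)$ consists of the rate tuples attainable as $n\to\infty$, with vanishing error probability and with (2) and (3) holding in the limit.

### C. Successive Signal Processing

In SSP the AirFL users transmit uncoded on $m$ dimensions. We let the BS scale its final estimate optimally. For $1/(1+Ka)\le D\le1$, SSP achieves all tuples with

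$$R_{\mathcal A}\le(1-\rho)\log(1+P_{\mathcal A})+\rho\log(1+P_{\mathcal A}D),\qquad\mathcal A\subseteq\mathcal N,\tag{4}$$

as verified in Appendix G. With equal transmit budgets, the channel order in [1, Eq. (8)] gives

$$P_i\ge a\quad\text{for all }i\in\mathcal N.\tag{5}$$

This compares a NOMA user with one AirFL user, not with their total power $Ka$.

The cut-set bound is

$$R_{\mathcal A}+\rho\log(1/D)\le\log(1+P_{\mathcal A}+Ka).\tag{6}$$

To see it, put $U=\sum_{i\in\mathcal A}U_i$. Then $2I(U;U+X+Z)+2I(X;X+Z)\le n\log(1+P_{\mathcal A}+Ka)$, while (3) forces $2I(X;X+Z)\ge m\log(1/D)$. The empty set gives $1+Ka\ge D^{-\rho}$. For $\rho=1$ without NOMA traffic, the optimal MSE is thus $1/(K(1+Ka))$.

## III. Converse Analysis

### A. Basic Inequalities

We use three known facts. All random vectors have finite second moments.

- **(F1)** The matrix de Bruijn identity [5]: for $Q\succ0$ and $C=\mathbb E\operatorname{Cov}(V\mid V+G_Q)$, we have $0\preceq C\preceq Q$ and
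$$\nabla_Q\,2h(V+G_Q)=J(V+G_Q)=Q^{-1}-Q^{-1}CQ^{-1}.$$
- **(F2)** The linear form of the entropy power inequality [6], averaged over the conditioning: for independent pairs $(A_k,B_k)$ with $A_k\in\mathbb R^m$ and finite conditional entropies,
$$2h\Big(\sum_{k=1}^jA_k\,\Big|\,B_1,\dots,B_j\Big)\ge\frac2j\sum_{k=1}^jh(A_k\mid B_k)+m\log j.$$
- **(F3)** The map $(A,B)\mapsto A^{1/2}\otimes B^{1/2}$ is jointly concave on positive semidefinite matrices [7]. It is also homogeneous, so for $\Sigma_k\succeq0$,
$$\sum_k\Sigma_k\otimes\Sigma_k\preceq\Big(\sum_k\Sigma_k^2\Big)^{1/2}\otimes\Big(\sum_k\Sigma_k^2\Big)^{1/2}.$$

In the next two lemmas, $V_1,\dots,V_K\in\mathbb R^d$ are independent and $V=\sum_kV_k$. Given matrices $\Sigma_k\succeq0$, write

$$C_k=\mathbb E\operatorname{Cov}(V_k\mid V_k+G_{\Sigma_k}),\qquad C=\sum_kC_k.$$

**Lemma 1 (Stam's inequality with reused noise).** *Let $Q\succ0$ and $\gamma\ge1$. If $\Sigma_k\preceq Q$ for all $k$ and $\sum_k\Sigma_k\otimes\Sigma_k\preceq\gamma\,Q\otimes Q$, then*

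$$J(V+G_Q)\preceq(Q+C/\gamma)^{-1}.\tag{7}$$

*Proof:* See Appendix A.

For scalars with $Q=\gamma=1$, Stam's inequality [8] gives (7) when $\sum_k\Sigma_k\le1$. Lemma 1 needs only $\sum_k\Sigma_k^2\le1$. Its proof builds on the score projection and variance drop methods of [9], [10].

**Lemma 2 (Noise that adds little entropy).** *Let $Q\succ0$ and $0<\epsilon\le1$. For each $k$, the function*

$$\Sigma\mapsto 2I(V_k;V_k+G_\Sigma)+\epsilon^{-2}\operatorname{tr}(Q^{-1}\Sigma)\tag{8}$$

*has a minimizer $\Sigma_k\succeq0$. For these minimizers,*

$$2h(V+G_{Q+\epsilon C})-2h(V+G_Q)\le3d\epsilon.\tag{9}$$

*Proof:* See Appendix B.

The bound (9) depends neither on $K$ nor on the size of $C$. The idea of decomposing a distribution through a Gaussian observation of low information comes from stochastic localization [11], [12].

We now return to (1). Revealing the NOMA signals to the BS shows that every code satisfies

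$$\mathbb E\|S-\mathbb E[S\mid X+Z]\|^2\le mD,\qquad\sum_k\operatorname{tr}\operatorname{Cov}(X_k)\le nKa.\tag{10}$$

**Lemma 3 (Structure of aggregation codes).** *Assume (10). Fix $0<\epsilon\le1$, $\delta\ge D$, and integers $r\ge1$ and $1\le j\le K$. Put*

$$\lambda=1+\log(2+a)+2\log\frac1\epsilon,\qquad\eta=\log\Big(1+\frac D\delta\Big)+6\epsilon r+\frac{2}{j\epsilon^2}+\frac{2\lambda}r.\tag{11}$$

*There is a matrix $\Omega\succeq I_n$ such that*

$$0\le\theta:=2h(X+G_\Omega)-2h(X+Z)\le6n\epsilon r\tag{12}$$

*and, for every $t>0$,*

$$\theta+\log\det(I+t\Omega^{-1})\le(n-m)\log(1+t)+m\log\Big(1+\frac{t\delta}\epsilon\Big)+\Lambda+n\eta,\tag{13}$$

*where $\Lambda=\frac2K\sum_kI(X_k;X_k+G_{\Omega/j})$.*

*Proof:* See Appendix C.

By (12), the AirFL sum harms the NOMA users almost as much as Gaussian noise of covariance $\Omega$. By (13), $\Omega$ must be large in $m$ directions unless a single AirFL user conveys much information above that noise. This information, $\Lambda$, is limited by $a$ rather than by $Ka$.

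### B. Error Floor

**Theorem 1 (Error floor).** *There is an absolute constant $c_0>0$ with the following property. Let $\rho=1$ and $0<R\le1$. If a tuple in $\mathcal C_K(D)$ has $R_{\mathcal A}\ge R$, then, with $T=1+P_{\mathcal A}+a$,*

$$\mathrm{MSE}=\frac DK\ \ge\ \frac{c_0\,R^{10}}{K\,T\log^{20}(2T/R)}.\tag{14}$$

*Proof:* See Appendix D.

For fixed $R$, this is tight up to the logarithmic factor. Indeed, if $R\le\log(1+P_{\mathcal A})$ and $K$ is large, then (17) below achieves $R_{\mathcal A}\ge R$ with

$$D=\min\{1,\ (e^R-1)/P_{\mathcal A},\ e^R/a\}\le3e^R/T.$$

If the MSE tolerance in the design problem of [1] lies below (14), no encoder, receiver, or surface configuration meets it together with the QoS constraint.

**Corollary 1 (Size of the surface).** *Let $\rho=1$ and $M\ge2$. Fix the transmit budgets, the noise power, a bound on the direct and per-element cascaded channel coefficients, and a positive rate for one NOMA user. Then $\mathrm{MSE}\ge c/(KM^2\log^{20}M)$, where $c>0$ does not depend on $K$ or $M$. An MSE of order $1/K^2$ requires $M$ to be at least of order $\sqrt K/\log^{10}K$.*

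*Proof:* Each combined channel has magnitude $O(M)$, so $T=O(M^2)$ in Theorem 1. ∎

Conversely, suppose the surface gives the NOMA users SNR of order $M^2$ while keeping $a$ bounded below. Then (4) shows that $M=O(\sqrt K)$ suffices.

### C. Bounds on the Capacity Region

**Theorem 2 (Outer bound for every $K$).** *Let $0<\rho\le1$. Every tuple in $\mathcal C_K(D)$ satisfies, for all $\mathcal A\subseteq\mathcal N$,*

$$R_{\mathcal A}\le(1-\rho)\log(1+P_{\mathcal A}+a)+\rho\log\big(1+(P_{\mathcal A}+a)D\big)+\Delta(a),\tag{15}$$

*where $\Delta(a)=14+3\log(1+\log(2+a))$.*

*Proof:* See Appendix E.

At high accuracy the additive gap can be removed. Let $\mathcal T$ be the time-division region

$$R_{\mathcal A}\le(1-\rho)\log\Big(1+\frac{P_{\mathcal A}}{1-\rho}\Big),\qquad\mathcal A\subseteq\mathcal N,\tag{16}$$

where the right side is zero for $\rho=1$.

**Theorem 3 (High-accuracy limit).** *Fix $0<\rho\le1$, $a$, and the $P_i$. If $D\ge1/(1+Ka)$, then $\mathcal T\subseteq\mathcal C_K(D)$. As $D\to0$, every tuple in $\mathcal C_K(D)$ satisfies (16) up to an additive term*

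$$O\!\left(\frac{(\log\log(1/D))^2}{\log(1/D)}\right),$$

*uniformly in $K$.*

*Proof:* See Appendix F.

In this limit, concurrent transmission gains nothing over reserving $m$ dimensions for AirFL, however large the fixed SNRs are.

## IV. Approximate Capacity

### A. Strong NOMA Users

**Corollary 2 (Near-optimality of SSP).** *Let $0<\rho\le1$ and $1/(1+Ka)\le D\le1$, and assume (5). If $(R_i)\in\mathcal C_K(D)$, then SSP achieves the rates $\max\{R_i-g,0\}$ at distortion $D$, where*

$$g=\min\{\Delta(a)+\log2,\ \log(1+K)\}.$$

*Proof:* For nonempty $\mathcal A$, (5) gives $a\le P_{\mathcal A}$. Hence (15) exceeds (4) by at most $\Delta(a)+\log2$. The right side of (4) is at least $\log(1+P_{\mathcal A})-\rho\log(1/D)$, so the bound (6) exceeds it by at most $\log(1+K)$. Apply these comparisons to the sets of users with $R_i>g$. ∎

Thus the order that the STAR-RIS enforces in [1] also makes SSP approximately optimal among all codes.

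### B. Arbitrary Channel Order

When the AirFL users are strong, it is better to decode their sum first. The scheme below combines standard dithered quantization with decoding of a lattice sum [2], [13].

**Theorem 4 (Sum capacity).** *Let $\rho=1$, $P=P_{\mathcal N}$, and $1/(1+Ka)\le D\le1$. The largest sum rate $C_{\rm sum}$ in $\mathcal C_K(D)$ satisfies*

$$C_{\rm sum}\ge\max\big\{\log(1+PD),\ \log\min(1+P,\,aD)\big\}\tag{17}$$

*and*

$$-\log2\le C_{\rm sum}-\log\big(1+\min\{P,(P+a)D\}\big)\le\Delta(a).\tag{18}$$

*Proof:* See Appendix G.

By (6), Theorem 4 covers every feasible distortion. It also shows that Corollary 2 fails without (5). For $a\ge4$, $P=\sqrt a$, and $D=2/\sqrt a$, the SSP rate (4) is $\log3$. The lattice scheme attains the interference-free capacity $\log(1+\sqrt a)$.

## V. Conclusions and Future Work

For independent Gaussian updates, one receive antenna, and no feedback, coding cannot remove the conflict between QoS and aggregation accuracy in [1]. With $\rho=1$ and fixed powers, a fixed positive data rate raises the optimal MSE from order $1/K^2$ to order $1/K$. Several questions remain.

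- **Sharper constants.** The constant 14 and the exponents in (14) are not optimized, and the cut-set bound is the better one for moderate $K$. We have not shown whether the $\log\log$ term in $\Delta(a)$ can be removed.
- **Richer models.** The bounds concern the aggregation error of one round, not the training loss over many rounds. Feedback, multiple antennas, and the full rate region without (5) at general distortion are not settled here.

## Appendix A: Proof of Lemma 1

After a linear change of variables, $Q=I$. Let $Z,Z_1,\dots,Z_K$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the $V_k$. Define

$$W_k=\Sigma_k^{1/2}Z+(I-\Sigma_k)^{1/2}Z_k,\qquad Y_k=V_k+\Sigma_k^{1/2}W_k,\qquad Y=V+Z.$$

Each $W_k$ is standard Gaussian and independent of $Z-\Sigma_k^{1/2}W_k$. Hence $Y-Y_k$ is independent of $(V_k,W_k)$. The residual $e_k=V_k-\mathbb E[V_k\mid Y_k]$ therefore satisfies

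$$\operatorname{Cov}(e_k)=C_k,\qquad\mathbb E[e_k\mid Y]=0,\qquad\mathbb E[e_kZ^\top]=\mathbb E[e_k(Y_k-V_k)^\top]=-C_k.$$

Let $\mathcal F=\sigma(V_1,\dots,V_K,Z)$, and put

$$\xi=\sum_k\mathbb E[e_k\mid\mathcal F],\qquad\zeta=\xi+CZ.$$

Then $\mathbb E[\xi\mid Y]=0$, and $\zeta$ is uncorrelated with $Z$. We claim that

$$\operatorname{Cov}(\zeta)\preceq\gamma C.\tag{19}$$

Write $e_k=\alpha_k+\beta_k$ with $\alpha_k=\mathbb E[e_k\mid W_k]$, so that $\operatorname{Cov}(\alpha_k)+\operatorname{Cov}(\beta_k)=C_k$. The vector $\bar\beta_k=\mathbb E[\beta_k\mid\mathcal F]$ is a function of $(V_k,Z)$ with $\mathbb E[\bar\beta_k\mid Z]=0$. Thus the $\bar\beta_k$ are orthogonal to one another and to all functions of $Z$. Also $\operatorname{Cov}(\bar\beta_k)\preceq\operatorname{Cov}(\beta_k)$.

The remainder $\zeta-\sum_k\bar\beta_k$ is the part of $\sum_k\mathbb E[\alpha_k\mid Z]$ of Hermite degree at least two. Fix $v\in\mathbb R^d$ and expand

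$$v^\top\alpha_k=\sum_{p\ge1}\langle f_{k,p},H_p(W_k)\rangle.$$

Here the $f_{k,p}$ are symmetric tensors, and the Hermite tensors $H_p$ are normalized so that each term has variance $\|f_{k,p}\|^2$. Mehler's formula gives

$$\mathbb E\big[\langle f,H_p(W_k)\rangle\mid Z\big]=\big\langle(\Sigma_k^{1/2})^{\otimes p}f,\ H_p(Z)\big\rangle.$$

For $p\ge2$, the hypotheses imply

$$\sum_k\Sigma_k^{\otimes p}\preceq\sum_k\Sigma_k^{\otimes2}\otimes I^{\otimes(p-2)}\preceq\gamma I.$$

So the map $(f_k)_k\mapsto\sum_k(\Sigma_k^{1/2})^{\otimes p}f_k$ has squared norm at most $\gamma$. Summing over degrees,

$$\operatorname{Var}(v^\top\zeta)\le\sum_k\operatorname{Var}(v^\top\beta_k)+\gamma\sum_k\operatorname{Var}(v^\top\alpha_k)\le\gamma\,v^\top Cv.$$

This proves (19).

The score of $Y$ is $-\mathbb E[Z\mid Y]$, which equals $-\mathbb E[Z+B\xi\mid Y]$ for every matrix $B$. Since $Z+B\xi=(I-BC)Z+B\zeta$,

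$$J(Y)\preceq(I-BC)(I-BC)^\top+\gamma BCB^\top.$$

For $B=(\gamma I+C)^{-1}$, the right side equals $(I+C/\gamma)^{-1}$. ∎

## Appendix B: Proof of Lemma 2

Again take $Q=I$. The function (8) is finite at $\Sigma=I$ and coercive. It is lower semicontinuous because mutual information is lower semicontinuous under weak convergence. Hence a minimizer $\Sigma_k$ exists.

If $\Sigma_k\succ0$, stationarity and (F1) give $\Sigma_k^{-1}C_k\Sigma_k^{-1}=\epsilon^{-2}I$, that is,

$$\Sigma_k^2=\epsilon^2C_k.\tag{20}$$

If $\Sigma_k$ is singular, vary it among matrices with the same range. The component of $V_k$ in the kernel is then observed exactly and contributes a finite constant to the information. Apply (F1) on the range, conditionally on this component. The conditional gradients lie between $-\Sigma^{-1}$ and $0$, so they may be averaged. This gives (20) on the range, and both sides vanish on the kernel.

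Since $C_k\preceq\Sigma_k$, (20) yields $\Sigma_k\preceq\epsilon^2I\preceq I$. By (F3) and (20),

$$\sum_k\Sigma_k\otimes\Sigma_k\preceq(\epsilon C^{1/2})\otimes(\epsilon C^{1/2}).\tag{21}$$

For $\tau>0$, define

$$f_\tau(x)=\min\{\tau\sqrt x,\ \epsilon x\},\qquad Q_\tau=I+f_\tau(C),\qquad\gamma_\tau=\max\{1,\epsilon^2/\tau^2\}.$$

The path $Q_\tau$ is piecewise linear and runs from $I$ to $I+\epsilon C$. For $x\ge0$ we have both $\epsilon\sqrt x\le(\epsilon/\tau)(1+\tau\sqrt x)$ and $\epsilon\sqrt x\le1+\epsilon x$. Hence $\epsilon C^{1/2}\preceq\sqrt{\gamma_\tau}\,Q_\tau$. By (21), Lemma 1 applies and gives

$$J(V+G_{Q_\tau})\preceq(I+C/\gamma_\tau)^{-1}.$$

Integrate (F1) along the path. An eigenvalue $x$ of $C$ moves only while $\tau<\epsilon\sqrt x$, so it contributes at most

$$\int_0^{\epsilon\sqrt x}\frac{\sqrt x\,d\tau}{1+x/\gamma_\tau}\le\int_0^\infty\frac{\sqrt x\,d\tau}{1+x\tau^2/\epsilon^2}+\frac{\epsilon x}{1+x}\le\Big(\frac\pi2+1\Big)\epsilon.$$

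Summing over the $d$ eigenvalues proves (9). ∎

## Appendix C: Proof of Lemma 3

Let $V_k=(X_k,S_k)$, $d=n+m\le2n$, and $Q_0=\operatorname{diag}(I_n,\delta I_m)$. Define

$$L(Q)=\frac2K\sum_kI(V_k;V_k+G_Q).$$

Let $\Phi(Q)\ge0$ be the average over $k$ of the minimum of (8).

**Step 1: Choice of $\Omega$.** Revealing the other users in (10) shows that $S_k$ can be estimated from $X_k+Z$ with squared error at most $mD$. The chain rule and the Gaussian entropy bound give

$$L(Q_0)\le n\log(1+a)+m\log(1+D/\delta)\le d\log(2+a).$$

Adding independent noise increases entropy, so $L(\epsilon^2Q_0)\le L(Q_0)+2d\log(1/\epsilon)$. Taking $\Sigma=\epsilon^2Q_0$ in (8) now gives $\Phi(Q_0)\le d\lambda$.

Define $Q_{\ell+1}=Q_\ell+\epsilon C^{(\ell)}$, where $C^{(\ell)}$ is the matrix $C$ of Lemma 2 at $Q_\ell$. By telescoping, some $\ell<r$ satisfies $\Phi(Q_\ell)\le\Phi(Q_{\ell+1})+d\lambda/r$. Put $Q=Q_{\ell+1}$. Taking $\Sigma=Q/j$ in the definition of $\Phi(Q)$ gives

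$$\Phi(Q_\ell)\le L(Q/j)+\frac{2n}{j\epsilon^2}+\frac{2n\lambda}r.\tag{22}$$

Lemma 2, applied at most $r$ times, gives

$$\theta':=2h(V+G_Q)-2h(V+G_{Q_0})\le6n\epsilon r.$$

Write

$$Q=\begin{pmatrix}\Omega&Q_{XS}\\Q_{XS}^\top&Q_S\end{pmatrix}.$$

Since $Q\succeq Q_0$, we have $\Omega\succeq I$, and the Schur complements satisfy $Q_{X|S}\succeq I$ and $Q_{S|X}\succeq\delta I$. Set $q=\log\det(Q_{S|X}/\delta)$.

With $G'=G_{Q-Q_0}$, we have $\theta'=2I(G';V+G_{Q_0}+G')$. The quantity $\theta$ is the same expression for the first $n$ coordinates. Data processing gives $0\le\theta\le\theta'$, which proves (12).

**Step 2: Information about the sources.** Let $B_k$ be the $S$-block of the $k$-th summand of $C^{(\ell)}$, and let $B=\sum_kB_k$. Because $S_k\sim\mathcal N(0,I/K)$, the minimizer $\Sigma_k$ at $Q_\ell$ satisfies

$$2I(V_k;V_k+G_{\Sigma_k})\ge-\log\det(KB_k).$$

In particular $B_k\succ0$. Concavity of $\log\det$ gives $-\log\det B\le\Phi(Q_\ell)$.

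We also have $B\preceq I$ and $\epsilon B\preceq Q_S$. Thus $I+t\delta Q_S^{-1}\preceq(1+t\delta/\epsilon)B^{-1}$, and

$$\log\det(I+t\delta Q_S^{-1})\le m\log(1+t\delta/\epsilon)+\Phi(Q_\ell).\tag{23}$$

**Step 3: Removing the source observation.** Write $V+G_Q=(X',S')$ and $H=2h(S'\mid X')$. By (10), the corresponding quantity at $Q_0$ is at most $m\log(2\pi e(\delta+D))$. The chain rule therefore gives

$$H\le\theta'-\theta+m\log\big(2\pi e(\delta+D)\big).$$

Let $(X_k',S_k')=V_k+G_{Q/j}$, with independent noises for different $k$. For any set $\mathcal B$ of $j$ users, realize $G_Q$ as the sum of their noises. Condition on $(X_k')_{k\in\mathcal B}$ and $(V_k)_{k\notin\mathcal B}$, which together determine $X'$. By (F2),

$$H\ge\frac2j\sum_{k\in\mathcal B}h(S_k'\mid X_k')+m\log j.$$

On the other hand,

$$2I(V_k;X_k',S_k')=2I(X_k;X_k')+2h(S_k'\mid X_k')-\log\det(2\pi e\,Q_{S|X}/j).$$

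Averaging over $\mathcal B$ gives $L(Q/j)\le\Lambda+H-\log\det(2\pi e\,Q_{S|X})$. Hence

$$L(Q/j)\le\Lambda+6n\epsilon r-\theta+m\log(1+D/\delta)-q.\tag{24}$$

**Step 4: Comparing the two blocks.** Let $\Gamma=\Omega^{-1/2}Q_{XS}Q_S^{-1/2}$. Then

$$\Omega^{-1}\preceq\Omega^{-1/2}Q_{X|S}\Omega^{-1/2}=I_n-\Gamma\Gamma^\top,\qquad I_m-\Gamma^\top\Gamma=Q_S^{-1/2}Q_{S|X}Q_S^{-1/2}.$$

The matrices $\Gamma\Gamma^\top$ and $\Gamma^\top\Gamma$ have the same nonzero eigenvalues. Therefore

$$\begin{aligned}\det(I+t\Omega^{-1})&\le(1+t)^{n-m}\det(I+tQ_S^{-1}Q_{S|X})\\&=(1+t)^{n-m}e^q\det(\delta Q_{S|X}^{-1}+t\delta Q_S^{-1})\\&\le(1+t)^{n-m}e^q\det(I+t\delta Q_S^{-1}).\end{aligned}$$

Take logarithms and substitute (23), (22), and (24). The term $q$ cancels, and (13) follows. ∎

## Appendix D: Proof of Theorem 1

**Reduction, also used in Appendices E and F.** Fix $\mathcal A$, and put

$$U=\sum_{i\in\mathcal A}U_i,\qquad P=P_{\mathcal A},\qquad\mathsf R=\frac2nI(U;U+X+Z).$$

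Then $\operatorname{tr}\operatorname{Cov}(U)\le nP$, and Fano's inequality gives $R_{\mathcal A}\le\mathsf R+o(1)$. The claimed bounds are continuous in their parameters. It thus suffices to bound $\mathsf R$ for one block satisfying (10), with $\rho=m/n$.

Since $h(U+X+Z)\le h(U+X+G_\Omega)$, the matrix $\Omega$ of Lemma 3 satisfies

$$n\mathsf R\le\theta+2I(U;U+X+G_\Omega).\tag{25}$$

Let $\varphi(b)=b\log(1+P/b)$ and $\varphi(0)=0$. This function is nondecreasing, concave, and subadditive. If at most $bn$ eigenvalues of $\Omega$ are at most $s$, then

$$\mathsf R\le\theta/n+\varphi(b)+P/s.\tag{26}$$

To see this, reveal $X$ in (25) and bound the information term by $\log\det(I+\Omega^{-1}\operatorname{Cov}(U))$. Apply Hadamard's inequality in an eigenbasis of $\Omega$. Use Jensen's inequality on the eigenvalues in $[1,s]$ and $\log(1+x)\le x$ on the others.

Finally, for $W\succeq0$ and $s>0$, we have $\det(\Omega+W)\le\det(\Omega+sI)\det(I+W/s)$. Hence

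$$\log\det(I+\Omega^{-1}W)\le\log\det(I+s\Omega^{-1})+n\log\Big(1+\frac{\operatorname{tr}W}{ns}\Big).\tag{27}$$

**The floor.** Let $m=n$, let $w\ge2$ be an integer, and suppose that

$$D\le\frac1{3w^{10}T}.\tag{28}$$

Since $1+Ka\ge1/D$, we have $K\ge w^5$. Apply Lemma 3 with

$$r=w,\qquad\epsilon=w^{-2},\qquad j=w^5,\qquad\delta=wD,$$

and put $s=w^6T$ and $t=3s$. Then $\theta\le6n/w$, $\eta\le(9+2\lambda)/w$, and $t\delta/\epsilon\le1/w$.

Let $W=\frac jK\sum_k\operatorname{Cov}(X_k)$, so that $\operatorname{tr}W\le nja\le ns/w$. The Gaussian entropy bound, concavity, and (27) give

$$\Lambda\le\log\det(I+\Omega^{-1}W)\le\log\det(I+s\Omega^{-1})+n/w.$$

Substituting in (13), the eigenvalues $\omega_i$ of $\Omega$ satisfy

$$\sum_{i=1}^n\log\frac{\omega_i+3s}{\omega_i+s}\le\frac{n(11+2\lambda)}w.$$

Every term is nonnegative, and each $\omega_i\le s$ contributes at least $\log2$. So (26) applies with $b=(16+3\lambda)/w$. Since $\lambda=1+\log(2+a)+4\log w$,

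$$\mathsf R\le\frac{7+(16+3\lambda)\log(1+wP)}w\le\frac{c_1\log^2(wT)}w$$

for an absolute constant $c_1$.

Let $y=\log(2T/R)\ge\log2$, and take $w=\lceil c_2y^2/R\rceil$ with $c_2\ge3$. Then $\log(wT)\le\log c_2+3y$. For a sufficiently large absolute constant $c_2$, it follows that $\mathsf R\le R/2$. This contradicts $R_{\mathcal A}\ge R$. Hence (28) fails for this $w$, which gives (14). ∎

## Appendix E: Proof of Theorem 2

Put $t=P+a$ and $r=\lceil\log(2+a)\rceil$. If $K<r^2$, the cut-set bound gives

$$\mathsf R\le2\log r+\log(1+t)+\rho\log D\le2\log r+(1-\rho)\log(1+t)+\rho\log(1+tD),$$

which implies (15).

Otherwise apply Lemma 3 with $\epsilon=1/r$, $j=r^2$, and $\delta=D$. Since $(1+2\log r)/r\le1.22$, we have $\lambda/r\le2.22$ and $\eta+\log2<14$. Revealing all AirFL signals except $X_k$ in (25) gives

$$n\mathsf R\le\theta+2I(U+X_k;U+X_k+G_\Omega)-2I(X_k;X_k+G_\Omega).$$

Average over $k$. By the Gaussian entropy bound, concavity, and (27) with $s=t$, the first information term averages to at most $\log\det(I+t\Omega^{-1})+n\log2$. The second averages to at least $\Lambda-n\log j$, because $h(X_k+G_\Omega)\ge h(X_k+G_{\Omega/j})$. Now (13) yields

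$$\mathsf R\le(1-\rho)\log(1+t)+\rho\log(1+rtD)+2\log r+14.$$

Finally use $1+rtD\le r(1+tD)$ and $r\le1+\log(2+a)$. ∎

## Appendix F: Proof of Theorem 3

For achievability, give $m$ dimensions to uncoded AirFL, which attains distortion $1/(1+Ka)$. The NOMA users spend their energy on the other $n-m$ dimensions and achieve (16).

For the converse, let $w=\lceil\log(1/D)\rceil$. For small $D$, the bound $1+Ka\ge D^{-\rho}$ implies $K\ge w^2$. Apply Lemma 3 with

$$r=1,\qquad\epsilon=1/w,\qquad j=w^2,\qquad\delta=D,\qquad t=1/(wD).$$

Then $t\delta/\epsilon=1$, $\eta=O(\log w)$, and $\Lambda\le n\log(1+ja)=O(n\log w)$. The implied constants do not depend on $K$ or $n$. By (13),

$$\frac1n\log\det(I+t\Omega^{-1})\le(1-\rho)\log(1/D)+O(\log w).$$

Each eigenvalue of $\Omega$ that is at most $w$ contributes at least $\log(1/D)-2\log w$ to the log-determinant. The fraction of such eigenvalues is therefore at most $1-\rho+O(\log w/w)$. By (26) with $s=w$ and the subadditivity of $\varphi$,

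$$\mathsf R\le\varphi(1-\rho)+\varphi\big(O(\log w/w)\big)+\frac{6+P}w=\varphi(1-\rho)+O\Big(\frac{\log^2w}w\Big).\qquad∎$$

## Appendix G: Proof of (4) and Theorem 4

In both schemes below, the NOMA users employ independent Gaussian codebooks.

**SSP.** Let $X_k=(\beta S_k,0)$ with $\beta^2=1/D-1\le Ka$. The NOMA users see Gaussian noise of variance $1/D$ on $m$ dimensions and variance one on the others. The multiple-access coding theorem [14] gives (4). After cancellation, linear estimation of $S$ has distortion $1/(1+\beta^2)=D$.

**Lattice scheme.** Let $m=n$ and $q=aD>1$. By [13], there are lattices whose Voronoi cells have second moment $q$ per dimension and contain white Gaussian noise of any fixed variance below $q$ with probability tending to one.

Let $\mathsf Q$ be the nearest-point quantizer, and let $d_k$ be independent dithers, uniform on the cell and known to the BS. With $\beta^2=K(a-q)$, user $k$ sends

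$$X_k=\mathsf Q(\beta S_k+d_k)-d_k=\beta S_k+e_k.$$

The errors $e_k$ are centered, mutually independent, and independent of the sources. They have power $q$, so $X_k$ has power $a$.

Choose NOMA powers $p_i\le P_i$ with $1+\sum_ip_i<q$. Averaged over codebooks, $Y+\sum_kd_k$ is a lattice point plus white Gaussian noise of variance below $q$. The BS thus recovers $X$ and subtracts it. It then decodes the messages at any sum rate below $\log(1+\sum_ip_i)$. The estimate $\beta X/(\beta^2+Kq)$ has distortion $Kq/(\beta^2+Kq)=D$.

**Decoding errors and derandomization.** Project each estimate onto the ball of radius $2\sqrt m$. Gaussian concentration shows that this projection, and error events of vanishing probability, add only $o(1)$ to the distortion.

The expected error probability, distortion, and powers form a vector in $\mathbb R^{N+K+2}$. By Carathéodory's theorem, it is a convex combination of the vectors of $N+K+3$ deterministic codes, with weights $\mu_l$. Over $L$ blocks, use code $l$ in $\lfloor L\mu_l\rfloor$ blocks and stay silent in the rest. Letting $n\to\infty$ and then $L\to\infty$ gives deterministic codes with the stated performance. This proves (4) and (17).

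**The gap.** The upper bound in (18) follows from Theorem 2 and $C_{\rm sum}\le\log(1+P)$. If $aD\ge1+P$, then (17) gives $C_{\rm sum}=\log(1+P)$. Otherwise (17) gives

$$e^{C_{\rm sum}}\ge\max\{1+PD,\ aD\}\ge\tfrac12\big(1+(P+a)D\big).$$

In both cases the lower bound in (18) holds. ∎
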